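# Exponential Lower Bounds and PPAD-Completeness for KKT Points of Two-Objective Problems on Unbounded Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xing and Wu showed that a homotopy path reaches KKT points of a multiobjective problem on an unbounded convex set if there is no weak solution at infinity. We study how far this condition can be weakened. It suffices to impose it on weights that vary smoothly with the point, but the problem then becomes intractable. Consider two smooth nonconvex objectives with gradients and Hessians bounded by one, such that at every point of norm at least one some objective increases radially. On every unbounded closed convex set in $R^n$ containing the unit ball, finding an $\varepsilon$-KKT point takes $(1/\varepsilon)^{\Theta(n)}$ queries, for $n\ge5$ and $\varepsilon$ below an absolute constant. This holds even for randomized methods using derivatives of all orders. On $R^n$, with these properties given as a promise, the problem is PPAD-complete at constant accuracy. If the same objective increases radially at all such points, $O(\varepsilon^{-2})$ gradients suffice.

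**Keywords:** Multiobjective Optimization; Unbounded Feasible Set; Homotopy Method; Query Complexity; PPAD

## 1. Introduction

Models with several criteria often have no natural bound on the decision variables, so a solution method needs some hypothesis on the objectives far from the origin. We consider

$$(MOP)\qquad \min f(x)\quad \text{s.t.}\quad x\in\Omega=\{x\in R^n: g(x)\le0\},$$

where $f=(f_1,\dots,f_p)^T$ and $g=(g_1,\dots,g_m)^T$ are smooth and each $g_j$ is convex.

In 2003, Lin, Zhu and Sheng [1] applied the combined homotopy method to convex multiobjective programs. In 2008, Song and Yao [2] treated nonconvex ones. Both papers assume a bounded feasible set. Xu, Yu, Feng and Dang [3] handled variational inequalities on unbounded sets by excluding solutions at infinity. In 2012, Xing and Wu [4] carried this idea to MOP.

Their condition concerns every weighting of the objectives. It is natural to ask for less: at each distant point, only *some* objective should point the way back. We show that this keeps the convergence theorem but makes the problem as hard as computing a Brouwer fixed point, already for $p=2$.

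Known complexity results do not predict this. Multiobjective descent finds an $\varepsilon$-critical point in $O(\varepsilon^{-2})$ steps when an objective is bounded below [5]. The lower bounds of Sampaio [6], obtained by lifting scalar instances, are polynomial in $1/\varepsilon$. For one objective, finding a KKT point on a box is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$ [7], and finding a stationary point of a bounded function on $R^n$ is PLS-complete [8]. Hardness under a bare promise that a critical point exists is studied in [9]. PPAD-hardness is known when objective values are withheld [10]. PPAD-hardness and exponential query bounds are also known for min-max problems [11,12]. In our setting all objectives are minimized, their values are available, the algorithm may choose the weights, and existence follows from a coercivity condition. To our knowledge, neither PPAD-hardness nor an exponential lower bound was known there.

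The new tool is Lemma 3.1, which turns a vector field into a common descent direction of two objectives. Its fast oscillations are in the spirit of convex integration [13]. The field to which we apply it adapts the tubes of Hirsch, Papadimitriou and Vavasis [14] and Rubinstein's use of error-correcting codes [15].

Section 2 fixes the models and quotes the results we need. Section 3 proves the lower bounds, then the upper bounds and the convergence theorem. Section 4 concludes.

Throughout, norms are Euclidean or the induced operator norms. $B_r$ is the closed ball of radius $r$ about $0$, $\Delta$ is the unit simplex of $R^p$, and $f_\lambda=\sum_i\lambda_if_i$. We use the smooth step function $S$, equal to $0$ on $(-\infty,0]$, to $1$ on $[1,\infty)$, and to $e^{-1/s}/(e^{-1/s}+e^{-1/(1-s)})$ on $(0,1)$. Note that $S'>0$ on $(0,1)$.

## 2. Preliminaries

A point $x\in\Omega$ is a KKT point if, for some $\lambda\in\Delta$ and $u\ge0$,

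$$\nabla f(x)^T\lambda+\nabla g(x)^Tu=0,\qquad Ug(x)=0,\tag{1}$$

where $U=\mathrm{diag}(u)$.

**Definition 2.1** (cf. [16]) For a closed convex set $\Omega$ and $x\in\Omega$, let

$$\chi(x)=\max_{y\in\Omega,\ \|y-x\|\le1}\ \min_i\ \langle\nabla f_i(x),x-y\rangle .$$

We call $x$ an *$\varepsilon$-KKT point* if $\chi(x)\le\varepsilon$.

Under the Slater condition, $\chi(x)=0$ exactly at KKT points. Moreover, suppose that $x\in\Omega$, $\lambda\in\Delta$ and $u\ge0$ satisfy $\|\nabla f(x)^T\lambda+\nabla g(x)^Tu\|\le\varepsilon$ and $-u^Tg(x)\le\varepsilon$. Then convexity of $g$ gives $\chi(x)\le2\varepsilon$. So lower bounds for $\chi$ apply to any method that solves (1) approximately, including path following.

**Definition 2.2** In the *query model*, $\Omega$ is known, and a query at $x\in R^n$ returns the germ of $f$ at $x$. This includes the values and all derivatives. In the *Turing model*, $f$ is given by a machine that computes values and gradients at rational points to any requested number of bits in polynomial time. The analytic assumptions on $f$ are then a promise.

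A *path system* is a finite directed graph without loops, with all in-degrees and out-degrees at most one, and with a vertex $0$ that has an outgoing edge but no incoming edge. An *end* is a vertex other than $0$ that lies on exactly one edge. END-OF-LINE asks for an end of a path system on $\{0,1\}^k$ whose edges are given by successor and predecessor circuits. It is the defining problem of PPAD [17]. We call a promise problem *PPAD-complete* if it has polynomial-time reductions to and from END-OF-LINE.

**Lemma 2.1** [17,18] Finding $x$ with $\|G(x)-x\|\le\delta$, for a polynomial-time computable Lipschitz self-map $G$ of a cube or a ball, reduces to END-OF-LINE. Here $\delta$ and the Lipschitz constant are given in binary. The problem is PPAD-hard already on a square.

A *discrete Brouwer function* is a map $L:\{-N,\dots,N\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ such that $k+L(k)$ always lies in the grid, and no two points at maximum-norm distance one have opposite nonzero labels.

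**Lemma 2.2** [19, Theorem 2.2] For each $d\ge2$ there is $c_d>0$ with the following property for all large $N$. Every randomized algorithm that finds a zero of each discrete Brouwer function needs, in the worst case, an expected number of at least $c_dN^{d-1}$ evaluations.

**Lemma 2.3** [20] There is $\delta_0>0$ such that for each $k$ there is a binary code with $2^k$ words and length $\ell=O(k)$ that can be encoded, and decoded from $\delta_0\ell$ errors, in polynomial time.

**Lemma 2.4** (Parametrized Sard theorem; see [4, Lemma 2.1]) Let $0$ be a regular value of a $C^2$ map $\varphi(a,z)\in R^N$, defined on a product of open sets, with $z\in R^{N+1}$. Then $0$ is a regular value of $\varphi(a,\cdot)$ for almost all $a$.

## 3. Main Results

**Definition 3.1** A sequence $x^k\in\Omega$ with $\|x^k\|\to\infty$ is a *weak solution at infinity with weights* $\lambda^k\in\Delta$ if, for every $y\in\Omega$,

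$$\langle\nabla f_{\lambda^k}(x^k),y-x^k\rangle\ge0\quad\text{for all large }k.$$

The definition in [4] restricts $y$ to a ball of unspecified radius about $x^k$, so these sequences are also weak solutions at infinity in that sense. Hence the hypothesis of [4], as stated in its abstract and used in its proofs, implies the first of the following two conditions.

- **(D)** There is no weak solution at infinity, whatever the weights.
- **(D′)** There is a $C^2$ rule $\lambda:R^n\to\Delta$ such that no weak solution at infinity has weights $\lambda^k=\lambda(x^k)$.

For such a rule we write $F(x)=\sum_i\lambda_i(x)\nabla f_i(x)$. Clearly (D) implies (D′), and Theorem 3.3 shows that (D′) suffices for a convergent homotopy. One cannot go further and allow discontinuous rules.

**Example 3.1** Let $\Omega=\{(w,t)\in R^2:|w|\le1,\ t\ge0\}$, $f_1=e^{-t}+w$ and $f_2=e^{-t}-w$. Put all weight on $f_1$ when $w\ge0$ and on $f_2$ otherwise. With the test points $(-1,0)$ and $(1,0)$ respectively, the inner product in Definition 3.1 equals $-1-|w|+te^{-t}<0$. So no weak solution at infinity follows this rule. Yet there is no KKT point, since increasing $t$ is always a feasible descent direction for both objectives.

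**Definition 3.2** $\mathcal F_n$ is the class of pairs $f_1,f_2\in C^\infty(R^n)$ with

$$\|\nabla f_i\|\le1,\qquad\|\nabla^2f_i\|\le1,\tag{2}$$

$$\max_i\ \langle\nabla f_i(x),x\rangle>0\quad\text{whenever }\|x\|\ge1.\tag{3}$$

If $0\in\Omega$, every pair in $\mathcal F_n$ satisfies (D′). Indeed, take

$$\lambda_i(x)\ \text{ proportional to }\ S(\langle\nabla f_i(x),x\rangle)+S(1-\|x\|^2).\tag{4}$$

Then $\langle F(x),x\rangle>0$ for $\|x\|\ge1$, so Definition 3.1 fails for $y=0$.

**Theorem 3.1** There is an absolute constant $c>0$ such that the following holds for every unbounded closed convex set $\Omega\subset R^n$ containing $B_1$.

1. Let $n\ge5$ and $0<\varepsilon\le c$. A randomized algorithm that finds an $\varepsilon$-KKT point with probability at least $1/2$ for each pair in $\mathcal F_n$ makes, in the worst case, at least $(c/\varepsilon)^{\lfloor(n-3)/2\rfloor}$ queries.
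2. For each $n\ge3$ there is $c_n>0$ such that, for all sufficiently small $\varepsilon$, a randomized algorithm that always finds an $\varepsilon$-KKT point on $\mathcal F_n$ makes, in the worst case, an expected number of at least $c_n\varepsilon^{-(n-2)}$ queries.
3. For $\Omega=R^n$, finding an $\varepsilon$-KKT point on $\mathcal F_n$ is PPAD-complete. It is PPAD-hard for an absolute constant $\varepsilon$ when $n$ is part of the input, and for $n=3$ when $\varepsilon$ is given in binary.

The proof uses three lemmas. In the first, both objectives are essentially $-t$ plus small fast waves. The waves make at least one objective increase with $t$ at each point with $t\ge1$. A point moving with velocity $(v(w),1)$ travels with the waves, so along this motion both objectives decrease.

**Lemma 3.1** For positive integers $J,M$ there are $\Lambda,c_0>0$, depending only on $J$ and $M$, with the following property. Let $d=n-1$ and $0<\rho\le1$. Let $v:R^d\to R^d$ and $\psi_1,\dots,\psi_J:R^d\to R$ be smooth and satisfy

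$$\begin{gathered}\|v\|\le1,\qquad v(w)=-w/\|w\|\ \text{ for }\|w\|\ge M,\\ \|D^kv\|\le M\rho^{-k},\qquad\|D^k\nabla\psi_j\|\le M\rho^{-k}\qquad(k=0,1,2).\end{gathered}\tag{5}$$

Put $A_j=\langle\nabla\psi_j,v\rangle$ and $Z=\{w:\max_j|A_j(w)|<2/M\}$. Then there is a pair $f\in\mathcal F_n$ such that, writing $\Lambda x=(w,t)\in R^d\times R$:

- (a) the germ of $f$ at $x$ is determined by the germs of $v$ and the $\psi_j$ at $w$;
- (b) if $\Omega\supset B_1$ is closed and convex, $e_n$ is a recession direction of $\Omega$, and $x\in\Omega$ has $\chi(x)<c_0\rho$, then $w\in Z$.

**Proof:** All constants below depend only on $J$ and $M$, and may be taken rational.

*Step 1: profiles.* Put $N_0=J(8M^2+1)+1$. For $0<h<1/3$, define smooth $1$-periodic functions by

$$\sigma_1(s)=2s-2S(s/h-1),\qquad\sigma_2(s)=S(s/(3h))-s\qquad(0\le s\le1).$$

Let $I=[h,2h]+\mathbb Z$. Since $S'$ has a positive minimum on $[1/3,2/3]$, we can fix $h$ so small that

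$$\sigma_1'=2\ \text{ off }I,\qquad\sigma_2'\ge N_0+1\ \text{ on }I,\qquad\sigma_2'\ge-1\ \text{ everywhere}.\tag{6}$$

Next fix an integer $Q$ so large that $\eta=M/Q$ satisfies $\eta\le1/4$ and $2\eta N_0\max_{i,s}|\sigma_i'(s)|\le1/4$.

*Step 2: phases and amplitudes.* Let $i\in\{1,2\}$. For each index $\nu=(j,k)$ with $1\le j\le J$ and integer $|k|\le MQ$, put

$$\phi_\nu=t+\frac kQ\psi_j(w),\qquad m_\nu=1+\frac kQA_j(w),\qquad\alpha_{i\nu}=S\big(i+1-m_\nu^2/\eta^2\big).$$

Add one more index $\nu=0$, with

$$\phi_0=t,\qquad\alpha_{i0}=\prod_jS\big(i+1-M^2A_j^2\big).$$

At every $w$ the following hold.

- (i) $\alpha_{1\nu}=1$ for some $\nu$.
- (ii) If $\alpha_{1\nu}>0$, then $\alpha_{2\nu}=1$.
- (iii) $\alpha_{2\nu}>0$ for at most $N_0$ indices.
- (iv) If $w\notin Z$ and $\alpha_{2\nu}>0$, then $|\langle\nabla\phi_\nu,(v,1)\rangle|\le2\eta$.

For (i), if all $|A_j|\le1/M$, take $\nu=0$. Otherwise choose $j$ with $|A_j|>1/M$ and an integer $k$ nearest to $-Q/A_j$. Then $|k|\le MQ$ and $|m_\nu|\le|A_j|/(2Q)\le\eta$.

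Property (ii) follows from the definition of $S$.

For (iii), if $\nu=(j,k)$ and $\alpha_{2\nu}>0$, then $|m_\nu|<2\eta\le1/2$, which forces $|A_j|\ge1/(2M)$. Thus for each $j$ the possible $k$ lie in an interval of length $4\eta Q/|A_j|\le8M^2$.

For (iv), $\alpha_{20}$ vanishes off $Z$, and $\langle\nabla\phi_\nu,(v,1)\rangle=m_\nu$ for $\nu\ne0$.

*Step 3: objectives.* For $\beta>0$, let

$$W_i(w,t)=\beta\rho\,S(t)\sum_\nu\alpha_{i\nu}(w)\,\sigma_i\Big(\frac{\phi_\nu}{\beta\rho}\Big).$$

By (5), $D^k\alpha_{i\nu}=O(\rho^{-k})$ for $k\le2$, $\nabla\phi_\nu=O(1)$ and $\nabla^2\phi_\nu=O(1/\rho)$. Hence

$$\nabla W_i=S(t)\sum_\nu\alpha_{i\nu}\,\sigma_i'\Big(\frac{\phi_\nu}{\beta\rho}\Big)\nabla\phi_\nu+R_i,\qquad\|R_i\|=O(\beta).\tag{7}$$

Fix $\beta$ so that $\|R_i\|\le1/8$. Then $\|\nabla W_i\|\le C_1$ and $\|\nabla^2W_i\|\le C_1/\rho$ for some constant $C_1$. With $P(w)=S(\|w\|-M)\|w\|$, define

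$$\Phi_i(w,t)=-t+(C_1+1)P(w)+W_i(w,t).\tag{8}$$

*Step 4: some objective increases radially.* For $t\ge1$,

$$\partial_t\Phi_i=-1+\sum_\nu\alpha_{i\nu}\,\sigma_i'\Big(\frac{\phi_\nu}{\beta\rho}\Big).$$

If no index with $\alpha_{1\nu}>0$ has $\phi_\nu/(\beta\rho)\in I$, then $\partial_t\Phi_1\ge1$ by (i) and (6). Otherwise (ii), (iii) and (6) give

$$\partial_t\Phi_2\ge-1+(N_0+1)-(N_0-1)=1.$$

For $t\le0$ we have $\partial_t\Phi_i=-1$. So at every point some $i$ satisfies $t\,\partial_t\Phi_i\ge|t|-O(1)$. Both objectives satisfy $\langle\nabla_w\Phi_i,w\rangle\ge\|w\|$ when $\|w\|\ge M+1$, and this inner product is bounded otherwise. Therefore there is $C\ge1$ such that, for all $z=(w,t)$,

$$\|\nabla\Phi_i\|\le C,\qquad\|\nabla^2\Phi_i\|\le C/\rho,\qquad\max_i\ \langle\nabla\Phi_i(z),z\rangle\ge\|z\|-C.$$

Set $\Lambda=C+M+1$ and $f_i(x)=\rho\,\Phi_i(\Lambda x)/(C\Lambda^2)$. Then (2), (3) and (a) hold.

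*Step 5: a common descent step.* Let $z=\Lambda x=(w,t)$, with $x\in\Omega$ and $w\notin Z$. Put $s=e_n$ if $t\le0$, and $s=(v(w),1)$ if $t>0$. In the first case $\langle\nabla\Phi_i,s\rangle=-1$. In the second, $\langle\nabla P,v\rangle\le0$ by (5), so (7) and (ii)–(iv) give

$$\langle\nabla\Phi_i(z),s\rangle\le-1+\tfrac14+\tfrac14=-\tfrac12\qquad(i=1,2).$$

We check that $z+s\in\Lambda\Omega$. For $t\le0$ this holds because $e_n$ is a recession direction. For $t>0$ and $\|w\|\le M$, we have $z+s\in B_\Lambda+R_+e_n\subset\Lambda\Omega$. For $t>0$ and $\|w\|>M$, the point $(w+v(w),t)$ lies between $z$ and $(0,t)\in\Lambda\Omega$, and we then add $e_n$.

Testing with $y=x+s/\Lambda$ gives $\chi(x)\ge\rho/(2C\Lambda^2)$. This proves (b) with $c_0=1/(2C\Lambda^2)$. $\square$

The constants of Lemma 3.1 depend on $J$ but not on the dimension. To keep the accuracy constant, we need a hard field for which a bounded number of functions $\psi_j$ suffices. Four are enough.

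Let $n\ge5$, $d=n-1$ and $\ell=\lfloor(n-3)/2\rfloor$. Write $w=(\zeta,\xi)\in R^2\times R^{n-3}$. The vector $\xi$ consists of two blocks $\xi',\xi''\in R^\ell$ and at most one extra coordinate, which is zero on all curves defined below.

**Lemma 3.2** There is an absolute constant $M$ with the following property. Let $0<\rho\le1/200$. Let the vertices $a$ of a path system be assigned points $E(a)\in R^\ell$ at mutual distance at least $20\rho$, with $E(0)=0$ and $1\le\|E(a)\|\le2$ for $a\ne0$. Then there are $v,\psi_1,\dots,\psi_4$ satisfying (5) such that:

- (a) their germs at $w$ are determined by the edges at no more than one vertex $a(w)$, where $a(w)$ depends only on $w$, $\rho$ and $E$;
- (b) if $w\in Z$, then $a(w)$ is an end and $\|\xi'-E(a(w))\|<6\rho$.

**Proof:** Use polar coordinates $\zeta=(r\cos\theta-1,\ r\sin\theta)$, with unit vectors $e_r=(\cos\theta,\sin\theta,0)$ and $\tau=(-\sin\theta,\cos\theta,0)$. Put $V=-w/\|w\|$. Then

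$$w=(r-\cos\theta)e_r+(\sin\theta)\tau+(0,\xi),\qquad\langle V,\tau\rangle=-\frac{\sin\theta}{\|w\|}.\tag{9}$$

*Step 1: strands.* A strand consists of a curve $\gamma(\theta)\in R^{n-3}$ and two cutoffs $\kappa(\theta)$ and $\tilde\kappa(\theta)$.

Each non-isolated vertex $a$ has a strand over $|\theta|<1$, with $\gamma=(E(a),E(a))$. Its cutoff $\kappa$ is $S(2+\theta/\rho)$ if $a$ has no incoming edge, $S(2-\theta/\rho)$ if $a$ has no outgoing edge, and $1$ otherwise. The cutoff $\tilde\kappa$ is defined likewise with $3$ in place of $2$. Thus $\tilde\kappa=1$ wherever $\kappa>0$.

Each edge $a\to b$ has a strand over $1/2<\theta<2\pi-1/2$, with $\kappa=\tilde\kappa=1$ and

$$\gamma=\Big(E(a)+S(\theta-1)\big(E(b)-E(a)\big),\ \ E(a)+S(\theta-4)\big(E(b)-E(a)\big)\Big).$$

Where the two angular ranges overlap modulo $2\pi$, the edge strands are exactly the vertex strands with nonzero cutoffs.

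For each strand put

$$q=\sqrt{(r-1)^2+\|\xi-\gamma(\theta)\|^2},\qquad\mathbf n=\frac{(r-1)e_r+(0,\xi-\gamma(\theta))}{q}.$$

The unit vector $\mathbf n$ is orthogonal to $\tau$. The *tube* of the strand is the set $q<6\rho$.

Within each angular range the tubes are disjoint. For vertices this is immediate. For edges, the second block of $\gamma$ is $E(a)$ when $\theta\le4$ and the first is $E(b)$ when $\theta\ge2$, and either endpoint determines the edge. All tubes lie in $B_4$.

*Step 2: the field.* In a tube, write $S_k=S(q/\rho-k)$ and set

$$v=\kappa\big[(1-S_1)\tau-(S_1-S_2)\mathbf n-(S_2-S_3)\tau\big]+(1-\kappa+\kappa S_3)V,\tag{10}$$

$$\psi_4=\tilde\kappa\,S(5-q/\rho)\,\frac{q^2}{2\rho}.$$

Outside the tubes set $v=V$ and $\psi_4=0$. This agrees with the tube formulas when $q\ge5\rho$. Finally let $\psi_1=\zeta_1$, $\psi_2=\zeta_2$ and $\psi_3=\sqrt{\rho^2+\|w\|^2}$.

Formula (10) is a convex combination of unit vectors, so $\|v\|\le1$. The vector $\mathbf n$ is used only where $q\ge\rho$. The vector $V$ is used only where $\|w\|\ge\rho/2$, because $B_{\rho/2}$ lies in the tube of vertex $0$, with $q\le\rho/2$ and $|\theta|\le\rho$ there.

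In the tubes, the first three derivatives of $r,\theta,e_r,\tau$ and $\gamma(\theta)$ are bounded by absolute constants. For $k\le3$, the $k$-th derivative of the Euclidean norm at $z$ is $O(\|z\|^{1-k})$ in every dimension. The chain rule now gives (5) for any sufficiently large absolute constant $M$.

*Step 3: locality.* No tube contains $w$ if $|r-1|\ge6\rho$. Otherwise take $\theta\in[0,2\pi)$. Let $a(w)$ be the vertex, if there is one, whose point $E(a)$ is within $6\rho$ of $\xi''$ when $\theta\le3$, or of $\xi'$ when $\theta>3$. It is unique. Any tube containing $w$ belongs to $a(w)$ or to an edge at $a(w)$. This proves (a). If $w$ is in the tube of a vertex $a$, then $a(w)=a$ and $\|\xi'-E(a)\|<6\rho$.

*Step 4: $\|v\|\ge1/40$ outside the tubes of the ends.* We may assume that $w$ is in a tube with $q<4\rho$ and $\kappa>0$, since otherwise $v=V$.

First let $\kappa=1$. For $q\le3\rho$, $v$ is a convex combination of $\tau$ and $-\mathbf n$, or of $-\mathbf n$ and $-\tau$. So $\|v\|\ge1/\sqrt2$.

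For $3\rho\le q<4\rho$, $v$ is a convex combination of $-\tau$ and $V$. We claim that $\langle V,\tau\rangle\le0.93$, which gives $\|v\|^2\ge0.035$. Take $\theta\in(-\pi,\pi]$ and use (9).

- If $\theta\ge0$, then $\langle V,\tau\rangle\le0$.
- If $\theta\le-1$, then $r-\cos\theta\ge0.4$. If $-1<\theta<0$ and the vertex is not $0$, then $\|\xi\|\ge0.4$. In both cases $\|w\|^2\ge\sin^2\theta+0.16$, so $\langle V,\tau\rangle\le1.16^{-1/2}<0.93$.
- If $-1<\theta<0$ and the vertex is $0$, then $\kappa=1$ forces $|\theta|\le\rho$, while $\|w\|\ge q\ge3\rho$. So $\langle V,\tau\rangle\le1/3$.

Now let $0<\kappa<1$. The strand is then that of vertex $0$, and $-2\rho<\theta<-\rho$. Here $\|w\|^2=q^2+2r(1-\cos\theta)\le25\rho^2$, so $\langle V,\tau\rangle\ge1/10$. For $q\ge\rho$,

$$\langle w,\mathbf n\rangle=q+\frac{(r-1)(1-\cos\theta)}q\ge q-2\rho^2\ge\frac\rho2,$$

so $\langle V,-\mathbf n\rangle\ge1/10$. In each range of $q$, a test vector of norm at most $2$ therefore has inner product at least $1/20$ with $v$:

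| Range | $v$ lies in the convex hull of | Test vector |
|---|---|---|
| $q\le\rho$ | $\tau,\ V$ | $\tau$ |
| $\rho\le q\le2\rho$ | $\tau,\ -\mathbf n,\ V$ | $\tau-\mathbf n$ |
| $2\rho\le q<4\rho$ | $-\mathbf n,\ -\tau,\ V$ | $-\mathbf n-\tau/20$ |

*Step 5: the four functions detect $v$.* We have

$$\tau=-\sin\theta\,\nabla\psi_1+\cos\theta\,\nabla\psi_2,\qquad V=-\frac{\psi_3}{\|w\|}\nabla\psi_3.$$

Where $\mathbf n$ has a nonzero coefficient in (10), $\psi_4=q^2/(2\rho)$ locally, so

$$\mathbf n=\frac\rho q\nabla\psi_4+\frac{\langle\xi-\gamma,\gamma'\rangle}{rq}\,\tau .$$

Thus at every point $v$ is a linear combination of the $\nabla\psi_j$ with coefficients bounded by an absolute constant. Taking the inner product with $v$ gives $\|v\|^2\le C_2\max_j|A_j|$, with $C_2$ absolute. If $M\ge3200\,C_2$, Step 4 shows that $Z$ lies in the tubes of the ends. Together with Step 3 this proves (b). $\square$

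**Lemma 3.3** Let $\Omega$ be closed and convex, and put $K=\Omega\cap B_2$. Let $x\in K$, $a\in\mathrm{conv}\{\nabla f_i(x)\}$ and $\delta\ge0$. Suppose that $\langle a,x-y\rangle\le\delta$ for all $y\in K$, and that $\langle a,x-y^*\rangle\ge-\delta$ for some $y^*\in\Omega\cap B_1$. Then $\langle a,x-y\rangle\le3\delta$ for all $y\in\Omega\cap B_3$. In particular $\chi(x)\le3\delta$.

**Proof:** For $y\in\Omega\cap B_3$, the midpoint $\bar y=(y+y^*)/2$ lies in $K$. Hence

$$\langle a,x-y\rangle=2\langle a,x-\bar y\rangle-\langle a,x-y^*\rangle\le3\delta.\qquad\square$$

When $\|x\|\le1$, the second hypothesis always holds with $y^*=x$.

**Proof of Theorem 3.1:** An unbounded closed convex set has a recession direction. After a rotation, which preserves $\mathcal F_n$ and $\chi$, we may take it to be $e_n$.

*Part 1.* Take $c_0$ from Lemma 3.1 with $J=4$ and the $M$ of Lemma 3.2. Put $c=c_0/400$ and $\rho=2\varepsilon/c_0\le1/200$.

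By comparing volumes, a maximal $20\rho$-separated subset of $\{y\in R^\ell:1\le\|y\|\le2\}$ has at least $(20\rho)^{-\ell}$ points. Add the origin, and use the resulting $N$ points as the $E(a)$. Let the path system be a uniformly random Hamiltonian path starting at $0$, and let $f$ be given by Lemmas 3.2 and 3.1.

Each query can be answered by inspecting the edges at one vertex. An $\varepsilon$-KKT point identifies the last vertex of the path. So a successful run with at most $T$ queries finds the last vertex within $T+1$ inspections.

Fix the random choices of the algorithm, and suppose $T<(N-3)/4$. After $k\le T$ unsuccessful inspections, at most $2k$ edges are known. They divide the vertices into at least $N-2k$ subpaths, counting single vertices. Conditionally on the answers, the subpaths not containing $0$ occur in uniformly random order. So the next inspected vertex is the last one with probability at most $1/(N-2k-1)$. The total success probability is at most

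$$\frac{T+1}{N-2T-1}<\frac12 .$$

Hence $T\ge(N-3)/4\ge(160\rho)^{-\ell}\ge(c/\varepsilon)^\ell$.

*Part 2.* Let $d=n-1$ and $\rho=1/N$, and let $L$ be a discrete Brouwer function. For $|k|\le N$ put

$$\omega_k(s)=S(Ns-k+1)-S(Ns-k),$$

replacing the first term by $1$ when $k=-N$ and the second by $0$ when $k=N$. These functions form a partition of unity on $R$. Define

$$Y(w)=\sum_{k\in\{-N,\dots,N\}^d}L(k)\prod_j\omega_{k_j}(w_j),\qquad v=(1-\kappa)Y-\kappa\frac w{\|w\|},$$

where $\kappa=S(\|w\|-d)$. Take $\psi_j=w_j$ for $j=1,\dots,d$. Then (5) holds with $M$ depending only on $d$.

At most $2^d$ grid points have positive weight at $w$, and they are pairwise adjacent. Suppose that none of them has label $0$. Then their labels do not cancel, so $\|Y\|_1=1$ and

$$\|v\|\ge(1-\kappa)/\sqrt d-\kappa.$$

If $\kappa>0$, some coordinate satisfies $|w_j|\ge\|w\|/\sqrt d>1$. Only grid points on the corresponding face then have positive weight, so $Y_jw_j\le0$. This gives $\|v\|\ge\kappa/\sqrt d$. The two bounds together give $\|v\|\ge1/(4d)$.

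Thus, for $M$ large in terms of $d$, every $w\in Z$ gives positive weight to a zero of $L$. The germ of $v$ at a point depends on at most $3^d$ labels. So, with $N=\lfloor c_0/(2\varepsilon)\rfloor$, an algorithm using $T$ queries finds a zero of $L$ with at most $3^dT+2^d$ evaluations. Lemma 2.2 gives the claim.

*Part 3, membership.* Let $\delta=\varepsilon/3$ and $r_i(x)=\langle\nabla f_i(x),x\rangle$. Let $\lambda_1$ be the projection of $\frac12+(r_1-r_2)/(2\delta)$ onto $[0,1]$, and let $\lambda_2=1-\lambda_1$. The resulting field $F$ is polynomial-time computable and $O(1+1/\delta)$-Lipschitz on $B_2$. It satisfies $\langle F(x),x\rangle\ge\max_ir_i(x)-\delta$.

Let $G(x)$ be the projection of $x-F(x)$ onto $B_2$. If $x\in B_2$ and $\|G(x)-x\|\le\delta/5$, the projection inequality gives $\langle F(x),x-y\rangle\le\delta$ for all $y\in B_2$. Lemma 3.3, with $y^*=0$ when $\|x\|\ge1$, gives $\chi(x)\le\varepsilon$. Now apply Lemma 2.1.

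*Part 3, constant accuracy.* Given an instance of END-OF-LINE, take the code of Lemma 2.3 and put $n=2\ell+3$. Set $E(0)=0$. For $a\ne0$, let $E(a)$ be the code word of $a$ written with entries $\pm\ell^{-1/2}$. Fix a rational $\rho\le\min\{1/200,\sqrt{\delta_0}/10\}$.

Distinct code words differ in more than $\delta_0\ell$ places, so the points $E(a)$ are $20\rho$-separated. For $a\ne0$, a vector within $6\rho$ of $E(a)$ has at most $36\rho^2\ell\le\delta_0\ell$ wrong signs, so decoding its signs returns $a$.

To evaluate $f$ and $\nabla f$, decode $\xi'$ and $\xi''$. Only the strands of the two resulting vertices, of vertex $0$, and of their edges can matter. The formulas (8) and (10) use elementary functions and $S$. Their case distinctions overlap on regions where the formulas agree, so they can be decided from approximations. Evaluation therefore takes polynomial time. With $\varepsilon=c_0\rho/2$, decoding $\xi'$ at any $\varepsilon$-KKT point returns an end.

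*Part 3, $n=3$.* Take an instance $(G,\delta)$ of Lemma 2.1 on $[-1,1]^2$. At each grid point $k/N$, compute the coordinates of $G(k/N)-k/N$ to within $\delta/8$. Assign the label $0$ if both computed coordinates have modulus at most $\delta/2$. Otherwise assign $\pm e_j$ according to the sign and index of a coordinate of largest modulus.

No label points out of the square. For a sufficiently large $N$ of polynomial bit length, the Lipschitz bound excludes opposite adjacent labels. So this is a discrete Brouwer function, and its zeros solve the instance. The construction of Part 2 runs in polynomial time and completes the reduction. $\square$

**Remark 3.1** The lower bounds hold for every $p\ge2$, by repeating an objective. Like Theorem 3.1 of [4], they concern KKT points. The hard pairs are nonconvex, and both objectives tend to $-\infty$ along $e_n$, so they have no weak efficient solution.

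We now show that the lower bounds are nearly sharp, and that they are caused by the variation of the weights.

**Theorem 3.2** Let $\Omega$ be closed and convex with $0\in\Omega$, and let $0<\varepsilon\le1$. The following numbers of gradient queries suffice to find an $\varepsilon$-KKT point deterministically.

1. $O(\varepsilon^{-2})$, uniformly in $n$ and $p$, if (2) holds and some fixed $\lambda\in\Delta$ has this property: for each $x\in\Omega$ with $\|x\|\ge1$ there is $y^*\in\Omega\cap B_1$ with $\langle\nabla f_\lambda(x),x-y^*\rangle\ge0$.
2. $\min\{(1+8/\varepsilon)^n,\ C_n\varepsilon^{-(n-1)}\}$ on $\mathcal F_n$ for $n\ge2$, where $C_n$ depends only on $n$.

Condition (D) implies the property in Part 1 for every $\lambda$, with some radius in place of $1$. Otherwise the points at which it fails for the radii $1,2,\dots$ would form a weak solution at infinity. So Part 1 covers the setting of [4] once the radius and the derivative bounds are normalized.

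**Proof:** Let $\Pi$ be the projection onto $K=\Omega\cap B_2$.

1) Run $x_{k+1}=\Pi(x_k-\nabla f_\lambda(x_k))$ from $x_0=0$. Each step lowers $f_\lambda$ by at least $\|x_{k+1}-x_k\|^2/2$, and the total decrease is at most $2$. So one of the first $T$ steps has length at most $2/\sqrt T$. For this step, the projection inequality and (2) give

$$\langle\nabla f_\lambda(x_{k+1}),x_{k+1}-y\rangle\le16/\sqrt T\qquad(y\in K).$$

Lemma 3.3 gives $\chi(x_{k+1})\le48/\sqrt T$.

2) Use the rule (4). By Brouwer's theorem, $x\mapsto\Pi(x-F(x))$ has a fixed point $x^*\in K$. By Lemma 3.3, $\langle F(x^*),x^*-y\rangle\le0$ on $\Omega\cap B_3$. Using the weights $\lambda(x^*)$ and (2), every $x\in K$ within $\varepsilon/2$ of $x^*$ has $\chi(x)\le\varepsilon$. So it suffices to query an $\varepsilon/2$-net of $K$, which can be chosen with at most $(1+8/\varepsilon)^n$ points.

For the second bound we use the standard bisection by degree. Take a dyadic grid on $[-3,3]^n$ with cell diameter $\eta\in(\varepsilon/48,\varepsilon/24]$. At each grid point select the gradient with the larger $r_i=\langle\nabla f_i(x),x\rangle$, and let $Y$ be the multilinear interpolant of the selected vectors. The map $x-\Pi(x-Y(x))$ has degree one on the cube.

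Halve the current box along a longest side, and query the grid points on the boundaries of both halves. Either the map has a zero on these boundaries, or one half has nonzero degree and we continue there. After $O_n(\varepsilon^{-(n-1)})$ queries we obtain a zero $x\in K$.

Let $a$ be the convex combination defining $Y(x)$, with all gradients now evaluated at $x$. Then $\|a-Y(x)\|\le\eta$, so $\langle a,x-y\rangle\le4\eta$ on $K$. The $r_i$ are $4$-Lipschitz on $B_3$, so (3) gives $\langle a,x\rangle\ge-8\eta$ when $\|x\|\ge1$. Lemma 3.3 gives $\chi(x)\le24\eta\le\varepsilon$. $\square$

Finally, we verify that the homotopy method extends to (D′). Replace the weight equation of [4] by $\lambda=\lambda(x)$:

$$H(x,u,\mu)=\begin{bmatrix}(1-\mu)\big(F(x)+\nabla g(x)^Tu\big)+\mu(x-x^0)\\ Ug(x)-\mu U^0g(x^0)\end{bmatrix}=0.\tag{11}$$

The argument is that of [3,4] applied to $F$, and is included for completeness.

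**Theorem 3.3** Let $f$ and $g$ be $C^3$, let each $g_j$ be convex, and assume the Slater condition and (D′). For almost all $(x^0,u^0)$ with $g(x^0)<0$ and $u^0>0$, the solutions of (11) contain a bounded $C^2$ curve starting at $(x^0,u^0,1)$ along which $\mu\to0$. Each of its limit points at $\mu=0$ solves (1) with $\lambda=\lambda(x)$.

**Proof:** For $\mu>0$, the derivative of $H$ in $(x^0,u^0)$ is invertible. By Lemma 2.4, for almost all starting points the zero set in $0<\mu\le1$ is a one-dimensional manifold. At $\mu=1$ the only zero is $(x^0,u^0)$, and it is nonsingular. Its component $\Gamma$ is therefore a half-open arc that leaves every compact subset of $R^{n+m}\times(0,1]$.

On $\Gamma$ we have $u_jg_j(x)<0$, so $u>0$ and $g(x)<0$ by continuity. Put $\gamma_0=-(u^0)^Tg(x^0)$. For $\mu<1$ and $y\in\Omega$, (11) and the convexity of $g$ give

$$\langle F(x),y-x\rangle\ge\mu\Big[\frac{\langle x-x^0,x-y\rangle}{1-\mu}-\gamma_0\Big]-u^Tg(y).$$

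For each fixed $y$, the right side is positive when $\|x\|$ is large. So (D′) implies that $x$ is bounded on $\Gamma$. Taking $y=x^0$ gives

$$-u^Tg(x^0)\le\gamma_0+\langle F(x),x^0-x\rangle,$$

so $u$ is bounded too. Hence $\mu\to0$ along $\Gamma$, and passing to the limit in (11) gives (1). $\square$

## 4. Conclusion

Excluding weak solutions at infinity has different consequences for three kinds of weights. With a constant weight and normalized data, $O(\varepsilon^{-2})$ gradients suffice. With a smooth weight rule, a homotopy path still reaches the KKT set, but two objectives can force exponentially many queries on every unbounded closed convex set containing the unit ball. With a discontinuous rule, KKT points need not exist.

For fixed $n\ge3$, the exponent of $1/\varepsilon$ on $\mathcal F_n$ lies between $n-2$ and $n-1$. Its exact value remains open.
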